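# Trained quantum neural networks stop being Gaussian processes at a critical depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide quantum neural networks are known to be Gaussian processes when their depth is a small enough multiple of the logarithm of their width. We determine what happens at larger multiples for the one-dimensional network of Y rotations and fermionic swap gates, with $m$ qubits and depth $c\ln m$. This network has no barren plateau for any $c$. First, we prove that the untrained network converges to a Gaussian process if $c<1/(1-\ln 2)$, and to a non-Gaussian stable process of explicit index if $c>1/(1-\ln 2)$. Then, we solve the training by gradient flow for every $c<1/(\ln\pi-1)$. Below the critical depth, the trained network samples the exact Bayesian posterior. Above it, the neural tangent kernel is random and changes by a finite amount, although the displacement of the parameters vanishes. The network still fits the training set exponentially fast, and we give a closed formula for the function it learns.

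## 1 Introduction

An infinitely wide classical neural network is a Gaussian process, and its training is governed by a deterministic and constant neural tangent kernel (NTK) [8, 9]. For quantum neural networks of constant depth, lazy training was proved in [5]. Girardi and De Palma [1] proved the Gaussian limit, before and after training, for networks whose depth $L$ grows with the number of qubits $m$. Ref. [2] made this convergence quantitative and uniform in time. Ref. [3] showed that the averaged NTK of Clifford networks can be computed classically, and Ref. [4] treated physics-informed networks. Gaussian processes also appear at the opposite extreme, in circuits deep enough to be Haar random [6].

The hypotheses of [1, 2] require the standard deviation $N(m)$ of the unnormalized output to grow with $m$. On a lattice, this restricts $L$ to a small multiple of $\ln m$. Barren plateaus, however, are absent for every multiple of $\ln m$ [7], and Ref. [1] interprets its results as saying that they are the only obstacle at infinite width. All these criteria rest on second moments, which need not describe a typical initialization. We therefore ask:

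> Can the Gaussian description end at a finite value of $L/\ln m$, with no barren plateau and no sign of a change in the covariance or in the averaged NTK? If so, what does the network learn beyond that depth?

### 1.1 Our results

We answer both questions for a nearest-neighbor architecture in the class of [1], with uniformly random initialization. Let $L=\lfloor c\ln m\rfloor$ and

$$c_2=\frac1{1-\ln2}\approx3.26,\qquad c_1=\frac1{\ln\pi-1}\approx6.91 .$$

| Depth | Untrained network | NTK | Trained network |
|---|---|---|---|
| $c<c_2$ | Gaussian | deterministic, constant | Bayesian posterior |
| $c_2<c<c_1$ | $\alpha$-stable, $1<\alpha<2$ | random, evolving | formula (1.1) |
| $c\ge c_1$ | $\alpha$-stable, $\alpha\le1$ | not determined here | not determined here |

Our first result locates the end of the Gaussian regime and resolves the critical window, which contains of the order of $\sqrt{\ln m}$ layers (Theorems 3.1 and 4.2). For this architecture, the training theorem of [1] requires $c<1/\ln32\approx0.29$. The standing assumption $N(m)\ge1$ of [2] requires $c\le1/\ln2\approx1.44$.

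We then prove that the limit is a stable process for every $c>c_2$, so that no normalization gives a nondegenerate Gaussian limit (Theorem 3.2). The limit is a sum $\sum_jH_j$ over a Poisson process of random functions, each produced by one exceptional qubit.

Our main result solves the training beyond the critical depth (Theorem 4.3). With training inputs $X$ and labels $Y$, the function generated at time $t$ converges to

$$F_t(x)=\sum_j\frac{H_j(x)}{1+H_j(X)\cdot\nu_t},\qquad \dot\nu_t=F_t(X)-Y,\qquad\nu_0=0. \tag{1.1}$$

The proofs rest on two estimates. The first shows that each output is dominated by a product of cosines along one edge of its light cone (Theorem 2.1). The second replaces the linearized model of [1] with an exponential model, valid on both sides of the transition (Theorem 4.1).

Several ideas come from earlier work. For sums of independent scalar products, the passage from Gaussian to stable laws and the loss of variance at criticality are known from the random energy model [12–14]; see [15] for products of matrices. Propagation along light rays is characteristic of dual-unitary circuits [19] and underlies the magnon picture of [20]. Ref. [21] proves a purity bound related to Theorem 2.1, for Haar-random one-qubit gates. We integrate the exponential model by the device used for diagonal linear networks in [18].

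Stable limits of classical networks with heavy-tailed weights are studied in [16], while our parameters are bounded. An evolving classical NTK at depth proportional to the width was found in [17]. Other departures from the Gaussian or lazy picture are known for observables with eigenvalues $\pm1$ [10] and for randomized ansätze described by Wishart processes [11]. We know of no earlier result that finds a critical depth, or solves the training beyond the NTK regime, for the model of [1].

Section 2 defines the network and studies its light rays. Section 3 treats the initialization, Section 4 treats the training, and Section 5 concludes. Each of Sections 2–4 gives its main statements first and their proofs afterwards.

## 2 The network and its light rays

### 2.1 The dataset

The input space is a finite set $\mathcal X\subset[0,\pi)^d$. We view functions on $\mathcal X$ as vectors of $\mathbb R^{\mathcal X}$, with Euclidean norm $|\cdot|$. The training set consists of $n$ distinct inputs $X$ and labels $Y\in\mathbb R^n$, and $h(X)\in\mathbb R^n$ is the restriction of a function $h$ to $X$. These data do not depend on $m$.

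### 2.2 The model function

We place $m$ qubits on a ring. Throughout, $2d$ divides $m$, $m\ge2L$ and $L\to\infty$. Constants $C$ do not depend on $m$, $L$ or the qubit.

Let $\mathsf I,\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices and $R(\theta)=e^{-i\theta\mathsf Y/2}$. Qubit $k$ is prepared in $R(x_k)|0\rangle$, where the coordinates of $x$ are repeated periodically. Layer $\ell$ applies a trainable rotation $R$ to every qubit. It then applies the fermionic swap $\mathrm{SWAP}\cdot\mathrm{CZ}$ to the pairs $(j,j+1)$ with $j\equiv\ell-1 \pmod 2$. The encoding can be absorbed in the first two-qubit gates, so this is a network of the class of [1], with angles doubled.

We follow each qubit through the swaps and call its trajectory a *wire*. Even wires move right and odd wires move left, along light rays. With wires labeled by their initial position, the state after $\ell$ layers is

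$$|\psi_\ell\rangle=\prod_{k\text{ even}}\mathrm{CZ}_{k,\,k+2\ell-1}\ \bigotimes_kR(\theta_{\ell,k})\,|\psi_{\ell-1}\rangle .$$

Let $z_{\ell,k},\xi_{\ell,k}\in\mathbb R^{\mathcal X}$ be the expectation values of $\mathsf Z_k$ and $\mathsf X_k$ in this state. The model function is

$$f(\Theta)=\frac1{N(m)}\sum_kf_k(\Theta),\qquad f_k=z_{L,k}.$$

The initial angles $\Theta_0$ are independent and uniform in $[0,2\pi)$. We set $h_k=f_k(\Theta_0)/N(m)$. The training and the empirical NTK are defined by

$$\dot\Theta_t=-\frac\eta2\nabla|f(\Theta_t,X)-Y|^2,\qquad \hat K_t(x,x')=\eta\,\nabla f(\Theta_t,x)\cdot\nabla f(\Theta_t,x').$$

### 2.3 Light rays

We omit the index $k$ when the wire is fixed. Since CZ commutes with $\mathsf Z$,

$$z_\ell=z_{\ell-1}\cos\theta_\ell+w_\ell,\qquad w_\ell=-\xi_{\ell-1}\sin\theta_\ell. \tag{2.1}$$

With $w_0=z_0$ and $B_s^\ell=\prod_{j=s+1}^\ell\cos\theta_j$, this gives

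$$z_\ell=\sum_{s=0}^\ell w_sB_s^\ell=z_pB_p^\ell+\sum_{s=p+1}^\ell w_sB_s^\ell\qquad(0\le p\le\ell). \tag{2.2}$$

The term $w_s$ depends on at most $2s^2$ angles. They lie in the first $s$ layers, on wires within distance $2s$ of $k$.

Adding $\pi$ to $\theta_{L,k}$ changes the sign of $f_k$ and leaves the other outputs unchanged. The joint law of the $f_k$ is therefore invariant under independent changes of sign. We call this the *sign symmetry*.

**Theorem 2.1 (Decay off the light ray).** *For every $\mu>1/4$ there is $C$ such that $\mathbb E|\xi_{s,k}|^2\le C\mu^s$ for all $k$ and all $0\le s\le L$.*

*Proof.* See Section 2.5. ∎

For a uniform angle $\theta$, define

$$\Lambda(\alpha)=\ln\mathbb E|\cos\theta|^\alpha=\ln\frac{\Gamma(\frac{\alpha+1}2)}{\sqrt\pi\,\Gamma(\frac\alpha2+1)},\qquad I(\alpha)=\alpha\Lambda'(\alpha)-\Lambda(\alpha).$$

The function $\Lambda$ is strictly convex, so $I$ increases strictly from $I(0)=0$. Direct evaluation gives

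$$\Lambda'(0)=\Lambda(2)=-\ln2,\quad I(1)=\ln\pi-1,\quad I(2)=1-\ln2,\quad4\Lambda''(2)=\tfrac{\pi^2}3-3 .$$

By convexity, $e^{\Lambda(\alpha)}>2^{-\alpha}$ for all $\alpha>0$. The constant $1/4$ in Theorem 2.1 is thus exactly what is needed to treat every $\alpha$. For each $\alpha\in(0,2]$, Jensen's inequality gives $\rho<1$ such that

$$\mathbb E|w_s|^\alpha\le C\rho^se^{s\Lambda(\alpha)}. \tag{2.3}$$

### 2.4 The limit features

The law of $z_{p,k}$ depends only on $p$ and on $k \bmod 2d$, so we may define it on the infinite line. Let $k$ be uniform in $\{0,\dots,2d-1\}$. Under the law $\mathbb P_\alpha$, the angles of wire $k$ have density $|\cos\theta|^\alpha e^{-\Lambda(\alpha)}$ with respect to the uniform law. The other angles are uniform, and all are independent. Set $g_p=z_p/B_0^p$.

**Lemma 2.2.** *For $\alpha\in(0,2]$, $g_p$ converges in $L^\alpha(\mathbb P_\alpha)$ to a random function $g$. Moreover, $\mathbb E_\alpha|a\cdot g|^\alpha>0$ for every nonzero $a\in\mathbb R^{\mathcal X}$. In particular, $\mathcal K=\mathbb E_2[gg^T]$ is positive definite.*

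*Proof.* By (2.3), $\mathbb E_\alpha|g_p-g_{p-1}|^\alpha=e^{-p\Lambda(\alpha)}\mathbb E|w_p|^\alpha\le C\rho^p$. This gives the convergence. Integrating (2.1) over $\theta_p$ gives

$$\mathbb E|a\cdot z_p|^\alpha=e^{\Lambda(\alpha)}\,\mathbb E\big[(a\cdot z_{p-1})^2+(a\cdot\xi_{p-1})^2\big]^{\alpha/2}.$$

Hence $\mathbb E_\alpha|a\cdot g_p|^\alpha$ is nondecreasing in $p$. It suffices to find $s$ and angles with $a\cdot\xi_{s,0}\ne0$.

Let $s\ge2$. Take $\theta_{s,2s-1}=\pi/2$, and let all the other angles of layers $2,\dots,s$ vanish. Evolved back to just after the first rotations, $\mathsf X_0$ becomes $\pm\mathsf X_0\mathsf Z_1\cdots\mathsf Z_{2s-2}\mathsf X_{2s-1}$. Choose $x^*$ with $a(x^*)\ne0$. Suitable angles in the first layer give

$$\xi_{s,0}(x)=\prod_{k=0}^{2s-1}\cos(x_k-x_k^*).$$

As $s\to\infty$, this tends to the indicator function of $x^*$. ∎

### 2.5 Proof of Theorem 2.1

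In this subsection, vectors are real functions of Pauli strings, with the Euclidean norm $\|\cdot\|$. The *Pauli vector* of a random state $\varrho$ is $v(P)=\mathbb E(\mathrm{Tr}\,P\varrho)^2$. It satisfies $0\le v\le1$ and, for every set $A$ of wires,

$$\sum_{\mathrm{supp}\,P\subseteq A}v(P)=2^{|A|}\,\mathbb E\,\mathrm{Tr}\varrho_A^2\le2^{|A|}. \tag{2.4}$$

An independent uniform rotation of wire $k$ replaces $v$ by $M_kv$. Here $M_k$ is the orthogonal projection that averages over the exchange $\mathsf X\leftrightarrow\mathsf Z$ on that wire. A CZ gate on $e=\{k,k'\}$ acts by the permutation

$$C_e:\quad\mathsf{XI}\leftrightarrow\mathsf{XZ},\ \ \mathsf{YI}\leftrightarrow\mathsf{YZ},\ \ \mathsf{IX}\leftrightarrow\mathsf{ZX},\ \ \mathsf{IY}\leftrightarrow\mathsf{ZY},\ \ \mathsf{XX}\leftrightarrow\mathsf{YY},\ \ \mathsf{XY}\leftrightarrow\mathsf{YX}.$$

The *averaged gate* $G_e=M_kM_{k'}C_eM_kM_{k'}$ is a symmetric contraction that maps Pauli vectors to Pauli vectors.

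We divide the strings on a set $A$ of wires into three *classes*: the identity, the other strings with an even number of $\mathsf Y$, and the strings with an odd number of $\mathsf Y$. Each $C_e$ with $e\subseteq A$ preserves these classes. Let $\Pi_A$ be the orthogonal projection onto the vectors that depend on the letters in $A$ only through their class.

Fix an even $q\ge4$. A *mixer* of a block $A$ of $q$ wires is a product of averaged gates of one of two types:

1. The wires of $A$ form a path. Its odd-numbered edges act first, and then its even-numbered edges.
2. An auxiliary wire outside $A$ interacts with each wire of $A$ in turn.

**Lemma 2.3.** *There is $\vartheta=\vartheta(q)<1$ such that every mixer $W$ of $A$ satisfies $W^TW\preceq\Pi_A+\vartheta(1-\Pi_A)$.*

*Proof.* Let $E_e$ be the space of vectors $v$ such that $M_kM_{k'}$ fixes both $v$ and $C_ev$. If $\|G_ev\|=\|v\|$, then $v\in E_e$ and $G_ev=C_ev\in E_e$. By the table of $C_e$, a vector of $E_e$ is unchanged when the two letters on $e$ move within one of the sets

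$$\{\text{the nine nonidentity strings with an even number of }\mathsf Y\},\qquad\{\mathsf{YI},\mathsf{XY},\mathsf{ZY}\},\qquad\{\mathsf{IY},\mathsf{YX},\mathsf{YZ}\}.$$

We claim that, on a tree with at least three vertices, these moves connect each class.

On a path of three vertices, the last letter can always be turned into $\mathsf I$. This is immediate unless the last pair lies in the third set. In that case, turn it into $\mathsf{YX}$ and use a move on the first pair to remove the middle $\mathsf Y$. The last pair now lies in the first set. Every nonidentity string is therefore connected to $\mathsf{XII}$, $\mathsf{YII}$ or $\mathsf{IYI}$, and

$$\mathsf{YII}\sim\mathsf{XYI}\sim\mathsf{XXY}\sim\mathsf{IXY}\sim\mathsf{IYI}.$$

On a larger tree, use this case to clear a leaf and proceed by induction. This proves the claim.

Now suppose $\|Wv\|=\|v\|$. For type 1, the vector between the two layers belongs to every $E_e$. By the claim it is fixed by $\Pi_A$ and by every $C_e$, so it equals $v$.

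For type 2, the vector between consecutive gates $e,e'$ lies in $E_e\cap E_{e'}$, so it is fixed by $C_e$ and $C_{e'}$. All intermediate vectors therefore equal $v$. The claim for the whole star then gives $\Pi_Av=v$.

Thus the eigenspace of $W^TW$ with eigenvalue $1$ lies in the range of $\Pi_A$. Take $\vartheta$ to be the largest remaining eigenvalue over the two types. ∎

A *round* is a product of averaged gates associated with a family of disjoint blocks. It first applies arbitrary gates outside the blocks. It then applies one mixer for each block, with auxiliary wires outside all the blocks, and finally arbitrary further gates. Fix $r$ with $\vartheta^{r/q^2}\le1/2$.

**Lemma 2.4.** *Let $v$ be a Pauli vector on $m'$ wires. Let $W$ be a product of $r$ rounds, each with at most $D$ wires outside its blocks. Then $\|Wv\|^2\le1+r\,16^D\,384^{m'/q}$.*

*Proof.* Consider one round $W_0$, with blocks $A_1,\dots,A_J$ and $J\le m'/q$. Each $\Pi_{A_j}$ commutes with the other mixers and with the initial gates. Applying Lemma 2.3 from the last mixer to the first gives

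$$\|W_0v\|^2\le\sum_{U\subseteq\{1,\dots,J\}}\vartheta^{|U|}\Big\|\prod_{j\in U}(1-\Pi_{A_j})\prod_{j\notin U}\Pi_{A_j}\,v\Big\|^2 .$$

By orthogonality, the terms with $|U|\ge m'/q^2$ sum to at most $\vartheta^{m'/q^2}\|v\|^2$.

In each remaining term, at most $a=m'/q+D$ wires lie outside the blocks with $j\notin U$. The range of $\prod_{j\notin U}\Pi_{A_j}$ has an orthonormal basis of at most $3^J4^a$ product vectors. Each consists of a normalized class indicator on every such block and a fixed letter on every other wire.

A nonidentity class has at least $4^{q-1}$ elements, so its normalized indicator is at most $2\cdot2^{-q}$. Apply (2.4) to all the wires except the blocks in the identity class. It shows that each basis vector has overlap at most $2^{J+a}$ with $v$. Summing over the basis and over $U$,

$$\|W_0v\|^2\le\vartheta^{m'/q^2}\|v\|^2+24^J16^a\le\vartheta^{m'/q^2}\|v\|^2+16^D\,384^{m'/q}.$$

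Since $W_0v$ is again a Pauli vector, we can iterate $r$ times, starting from $\|v\|^2\le2^{m'}$. ∎

We now prove Theorem 2.1. By symmetry and by shifting the first angles, we may take $k=0$ and $x=0$. Run the averaged circuit backwards from $\mathsf X_0$, as a Markov chain on strings. Then $\mathbb E\,\xi_{s,0}(0)^2$ is the probability that the chain ends in $\{\mathsf I,\mathsf Z\}^m$.

Write $a_i=2i$ and $b_j=2j-1$. The wires $a_i$ and $b_j$ meet in layer $j-i$, and the past light cone consists of the gates $(i,j)$ with $0\le i<j\le s$. The gate $(0,s)$ produces $\mathsf X_{a_0}\mathsf Z_{b_s}$.

From then on, each of the wires $a_0$ and $b_s$ meets only wires carrying $\mathsf I$. Its letter is redrawn uniformly from $\{\mathsf X,\mathsf Z\}$ in every layer, and it writes $\mathsf Z$ or $\mathsf I$, respectively, on its partner. The $m'=2(s-1)$ inner wires thus receive independent uniform letters from $\{\mathsf I,\mathsf Z\}$. The two outer wires end in $\mathsf{ZZ}$ with probability $1/4$. Since $M_k^2=M_k$, for $s\ge1$ we get

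$$\mathbb E\,\xi_{s,0}(0)^2=4^{-s}\langle v,\mathcal Tv\rangle,\qquad v=\big(M(\delta_{\mathsf I}+\delta_{\mathsf Z})\big)^{\otimes m'}.$$

Here $v$ is a Pauli vector, and $\mathcal T$ is the time-ordered product of the averaged gates with $1\le i<j\le s-1$.

Let $\mathcal T_p$ be the same product over $p\le i<j\le s-p$. Then $\mathcal T_p=\mathcal S_p\mathcal T_{p+1}$, where $\mathcal S_p$ collects the gates with $i=p$ or $j=s-p$. For large $s$,

$$\langle v,\mathcal Tv\rangle\le\|\mathcal S_r^T\cdots\mathcal S_1^Tv\|\;\|\mathcal T_{r+1}v\| .$$

In $\mathcal S_p^T$, the gate $(p,s-p)$ acts first. Then $a_p$ crosses the wires $b_j$ with $p<j<s-p$, and $b_{s-p}$ crosses the wires $a_i$ with $p<i<s-p$. Cutting these two lists into blocks shows that $\mathcal S_p^T$ is a round with mixers of type 2.

The gates of two consecutive layers of $\mathcal T_{r+1}$ form a path. Cutting it into blocks shows that the first $2r$ layers form $r$ rounds with mixers of type 1. The later layers are contractions.

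In both cases we can take $D=8r+2q$. Lemma 2.4 gives $\mathbb E\,\xi_{s,0}(0)^2\le C_q4^{-s}384^{2s/q}$. The theorem follows by taking $q$ large. ∎

## 3 Networks with random parameters are Gaussian or stable processes

### 3.1 The critical depth

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.1 (Gaussian regime and critical window).** *Let $N(m)^2=m2^{-L}$ and $\eta=1/L$. Then both $\mathbb E[f(\Theta_0)f(\Theta_0)^T]$ and $\mathbb E\hat K_0$ converge to $\mathcal K$, whatever the growth of $L$. If*

$$\frac{\ln m-(1-\ln2)L}{\sqrt{(\pi^2/3-3)L}}\longrightarrow y\in[-\infty,\infty],$$

*then $f(\Theta_0)$ converges in distribution to the centered Gaussian process with covariance $\Phi(y)\mathcal K$. Moreover, $\max_k|h_k|\to0$ and $\sum_kh_kh_k^T\to\Phi(y)\mathcal K$ in probability.*

The assumptions of [1] on the limit covariance and on the averaged NTK therefore hold at every depth. Yet for $c>c_2$ we have $y=-\infty$, and the function normalized as in [1] tends to zero in probability. The next theorem finds its true scale.

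For $\alpha<2$, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Let $\sigma_j$ be uniform signs and $g^{(j)}$ copies of $g$ under $\mathbb P_\alpha$, all independent. Set

$$H_j=\sigma_j\Gamma_j^{-1/\alpha}g^{(j)},\qquad S=\sum_jH_j .$$

This is a LePage series [22]. It converges almost surely, $\sum_j|H_j|^2<\infty$, and

$$\mathbb E\,e^{ia\cdot S}=\exp\big(-C_\alpha\mathbb E_\alpha|a\cdot g|^\alpha\big),\qquad C_\alpha=\int_0^\infty\big(1-\cos u^{-1/\alpha}\big)\,du .$$

By Lemma 2.2, $S$ is a nondegenerate symmetric $\alpha$-stable process.

**Theorem 3.2 (Stable regime).** *Let $0<\alpha<2$, $\ln m=I(\alpha)L+o(\sqrt L)$ and*

$$N(m)^\alpha=\frac{m\,e^{L\Lambda(\alpha)}}{\alpha\sqrt{2\pi\Lambda''(\alpha)L}} .$$

*Then $\big(f(\Theta_0),(h_k)_k\big)$ converges in distribution to $\big(S,(H_j)_j\big)$. Here finite sequences are padded with zeros, and the distance between two sequences is the infimum of their $\ell^2$ distance over all relabelings.*

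For $L=\lfloor c\ln m\rfloor$ with $c>c_2$, the index is the solution of $I(\alpha)=1/c$. Up to a logarithmic factor, $N(m)$ is a power of $m$. The typical output is thus not exponentially small, although it is smaller than the standard deviation by a power of $m$.

### 3.2 Some useful lemmas

We use two classical results on a sum $\Sigma_j$ of $j$ independent copies of a real random variable $\zeta$.

- *Kolmogorov–Rogozin inequality* [24]. If $\sup_u\mathbb P(\zeta\in[u,u+1])\le1-a$, then $\sup_u\mathbb P(\Sigma_j\in[u,u+1])\le C/\sqrt{aj}$, with $C$ universal.
- *Local limit theorem* [23]. If $\zeta$ is nonlattice with mean $\bar\zeta$ and variance $\varsigma^2<\infty$, then for each $a>0$, uniformly in $u$,
$$\sqrt{2\pi\varsigma^2j}\;\mathbb P(\Sigma_j\in[u,u+a])=a\,e^{-(u-j\bar\zeta)^2/(2\varsigma^2j)}+o(1).$$

For a family $V=(V_k)_k$ of random elements of a Hilbert space, define

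$$[V]^2=\sum_k\mathbb E\min\Big(1,\frac{|V_k|^2}{N(m)^2}\Big).$$

Minkowski's inequality gives $[V+V']\le[V]+[V']$. If $V$ has the sign symmetry, Jensen's inequality over the signs gives

$$\mathbb E\min\Big(1,\frac{|\sum_kV_k|^2}{N(m)^2}\Big)\le\mathbb E\min\Big(1,\frac{\sum_k|V_k|^2}{N(m)^2}\Big)\le[V]^2. \tag{3.1}$$

From now on, $\alpha=2$ refers to the hypotheses of Theorem 3.1, and $\alpha<2$ to those of Theorem 3.2. We write $\Lambda=\Lambda(\alpha)$.

**Lemma 3.3.** *Let each $B_k$ be the product of the cosines of $j\le L$ distinct angles, and let $V_k$ depend only on the other angles. Then*

$$[VB]^2\le C\sqrt{\frac L{j+1}}\;e^{-(L-j)\Lambda}\max_k\mathbb E|V_k|^\alpha. \tag{3.2}$$

*Consequently,*

$$[z_L-z_pB_p^L]\le C\sum_{s>p}(s+1)^{1/4}\rho^{s/2}. \tag{3.3}$$

*Proof.* For $\alpha=2$, (3.2) follows from $\mathbb EB_k^2=2^{-j}$. For $\alpha<2$, let $\chi(u)=\min(e^{-\alpha u},e^{(2-\alpha)u})$. Tilting each of the $j$ angles by $|\cos\theta|^\alpha$ gives, for $a>0$,

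$$\mathbb E\min(1,a^2B_k^2)=a^\alpha e^{j\Lambda}\,\mathbb E_\alpha\chi(\ln a+\ln|B_k|)\le\frac{Ca^\alpha e^{j\Lambda}}{\sqrt{j+1}} .$$

The last step sums the Kolmogorov–Rogozin bound over unit intervals. Now take $a=|V_k|/N(m)$ and use $m/N(m)^\alpha=C\sqrt L\,e^{-L\Lambda}$.

For (3.3), apply (3.2) to each term of (2.2), using (2.3) and $L\le(s+1)(L-s+1)$. ∎

### 3.3 Proof of Theorem 3.1

By the sign symmetry, $\mathbb E[ff^T]=\mathbb E_2[g_Lg_L^T]\to\mathcal K$.

Each Fourier mode of $w_sB_s^L$ has frequencies in $\{0,\pm1\}$ and involves between $L-s$ and $L-s+2s^2$ angles. If $\Delta$ is the Laplacian in $\Theta$, (2.3) gives

$$\big(\mathbb E|(\Delta+L)f_k|^2\big)^{1/2}\le\sum_s2s^2\big(\mathbb E|w_sB_s^L|^2\big)^{1/2}\le C2^{-L/2}.$$

By the sign symmetry, $\mathbb E|(\Delta+L)f|^2\le C$. Integration by parts gives $\mathbb E\hat K_0=-L^{-1}\mathbb E[f\,\Delta f^T]\to\mathcal K$.

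Next, fix $p$ and let $h_k^{(p)}=z_{p,k}B_{p,k}^L/N(m)$. Then

$$\sum_k\mathbb E|h_k-h_k^{(p)}|^2=\mathbb E_2|g_L-g_p|^2\le C\rho^p. \tag{3.4}$$

The variables $\beta_k=(B_{p,k}^L)^2/N(m)^2$ are i.i.d. and independent of the first $p$ layers, with $m\mathbb E\beta_k=2^p$. Under the tilted law, $\ln\beta_k$ has mean $(1-\ln2)L-\ln m+O(1)$ and variance $(\pi^2/3-3)(L-p)$. By the central limit theorem, for every fixed $a>0$,

$$m\,\mathbb E[\beta_k1_{\beta_k\le a}]=2^p\,\mathbb P_2(\beta_k\le a)\longrightarrow2^p\,\Phi(y).$$

The limit does not depend on $a$. For $A>a$ we have

$$m\,\mathbb P(\beta_k>a)\le a^{-1}m\,\mathbb E[\beta_k1_{a<\beta_k\le A}]+2^p/A,$$

and letting $m\to\infty$ and then $A\to\infty$ shows that $\max_k\beta_k\to0$ in probability. We also have $m\,\mathbb E[\beta_k^21_{\beta_k\le a}]\le2^pa$.

Condition on the first $p$ layers, apply Chebyshev's inequality to the truncated sum, and let $a\to0$. We obtain, in probability,

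$$\sum_k\beta_kz_{p,k}z_{p,k}^T-\Phi(y)\frac{2^p}m\sum_kz_{p,k}z_{p,k}^T\longrightarrow0 .$$

The $z_{p,k}$ are bounded and have a finite range of dependence, so the second term tends to $\Phi(y)\mathbb E_2[g_pg_p^T]$. Letting $p\to\infty$ with (3.4) proves both statements on the $h_k$. Finally, by the sign symmetry,

$$\mathbb E\,e^{ia\cdot f(\Theta_0)}=\mathbb E\prod_k\cos(a\cdot h_k)\longrightarrow e^{-\Phi(y)a^T\mathcal Ka/2}\qquad(a\in\mathbb R^{\mathcal X}).\qquad∎$$

### 3.4 Proof of Theorem 3.2

Fix $p$ and define $h_k^{(p)}$ as above. The hypotheses give $\ln N(m)=L\Lambda'(\alpha)+o(\sqrt L)$. For $a>0$, the local limit theorem yields

$$m\,\mathbb P\big(|B_p^L|>aN(m)\big)=m\,e^{(L-p)\Lambda}\,\mathbb E_\alpha\big[|B_p^L|^{-\alpha}1_{|B_p^L|>aN(m)}\big]\longrightarrow e^{-p\Lambda}a^{-\alpha}.$$

The $B_{p,k}^L/N(m)$ are i.i.d. and symmetric. Those of modulus larger than $a$ therefore converge to the corresponding points of the Poisson process $\{\sigma_je^{-p\Lambda/\alpha}\Gamma_j^{-1/\alpha}\}$.

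These values lie on uniformly random wires, chosen independently of the first $p$ layers. With probability tending to one, the wires are more than $4p$ apart. Their factors $z_{p,k}$ are thus asymptotically independent copies of $z_p$.

By (3.2) with $V=1/a$, the remaining $h_k^{(p)}$ have expected sum of squares at most $C_pa^{2-\alpha}$. By the sign symmetry, the same bound holds for the square of their sum. Letting $a\to0$, the sequence $h^{(p)}$ and its sum converge jointly to

$$\big(\sigma_j\Gamma_j^{-1/\alpha}e^{-p\Lambda/\alpha}z_p^{(j)}\big)_j$$

and its sum.

Since $z_p=B_0^pg_p$, a change of variable gives, for every nonnegative test function $\varphi$ with $\varphi(0)=0$,

$$\int_0^\infty\mathbb E\,\varphi\big(\sigma u^{-1/\alpha}e^{-p\Lambda/\alpha}z_p\big)\,du=\int_0^\infty\mathbb E_\alpha\,\varphi\big(\sigma u^{-1/\alpha}g_p\big)\,du .$$

The limiting Poisson process therefore has the law of $\{\sigma_j\Gamma_j^{-1/\alpha}g_p^{(j)}\}$, with $g_p^{(j)}$ drawn under $\mathbb P_\alpha$. The joint laws with the sums also agree. Indeed, each sum is the limit in probability, as $a\to0$, of the sum of the points of norm larger than $a$.

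It remains to let $p\to\infty$. By (3.1) and (3.3), replacing $h^{(p)}$ with $h$ causes an error that vanishes in probability, uniformly in large $m$. On the side of the limit, the error is controlled in the same way by

$$\sum_j\mathbb E\min\big(1,\Gamma_j^{-2/\alpha}|g^{(j)}-g_p^{(j)}|^2\big)=\frac2{2-\alpha}\,\mathbb E_\alpha|g-g_p|^\alpha\longrightarrow0 .$$

The two limits can thus be exchanged [25, Theorem 3.2]. ∎

## 4 Trained networks beyond the critical depth are not kernel machines

In this section $1<\alpha\le2$. We set

$$\kappa=\mathbb E_\alpha\tan^2\theta=\frac1{\alpha-1},\qquad\eta=\frac1{\kappa L}.$$

The value of $\kappa$ follows from $\mathbb E|\cos\theta|^\alpha=\frac{\alpha-1}\alpha\mathbb E|\cos\theta|^{\alpha-2}$. In the variable $u=(\Theta-\Theta_0)/\sqrt\eta$, the training is a gradient flow with learning rate one.

### 4.1 Analytic solution for the exponential model

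Given $S\in\mathbb R^{\mathcal X}$ and a square-summable sequence of functions $(h_k)$, the *exponential model* is

$$F(u)=S+\sum_kh_k(e^{u_k}-1),\qquad u\in\ell^2 .$$

Its gradient flow from $u=0$ is $\dot u_k=-e^{u_k}h_k(X)\cdot(F_t(X)-Y)$. Let $\nu_t=\int_0^t(F_s(X)-Y)\,ds$. Integration gives $e^{-u_k}=1+h_k(X)\cdot\nu_t$. The function and the NTK of the model are therefore

$$F_t=S-\sum_k\frac{(h_k(X)\cdot\nu_t)\,h_k}{1+h_k(X)\cdot\nu_t},\qquad K_t=\sum_k\frac{h_kh_k^T}{(1+h_k(X)\cdot\nu_t)^2},\qquad\dot\nu_t=F_t(X)-Y. \tag{4.1}$$

For $h=H$ and $S=\sum_jH_j$, this is (1.1).

### 4.2 Convergence to the exponential model

**Theorem 4.1.** *There are orthonormal vectors $e_k\in\mathbb R^{Lm}$, depending on $\Theta_0$, such that*

$$f(\Theta_0+\sqrt\eta\,u)-\sum_kh_k\exp(e_k\cdot u)$$

*and its differential tend to zero in probability, uniformly on every ball $|u|\le R$.*

Below, convergence in distribution *uniformly in $t$* means that the initializations for different $m$ can be coupled so that the convergence is almost surely uniform in $t$.

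**Theorem 4.2 (Training up to the critical depth).** *Assume the hypotheses of Theorem 3.1 with $y>-\infty$, and let $F_0$ be the limit found there. In distribution and uniformly in $t\ge0$, $\hat K_t\to\Phi(y)\mathcal K$ and*

$$f(\Theta_t)\longrightarrow F_0-\mathcal K(\cdot,X)\,\mathcal K(X,X)^{-1}\big(1-e^{-t\Phi(y)\mathcal K(X,X)}\big)\big(F_0(X)-Y\big).$$

*If $y=-\infty$, both $f(\Theta_t)$ and $\hat K_t$ tend to zero, uniformly on bounded time intervals.*

As $t\to\infty$, the right-hand side has the law of $F_0$ conditioned on $F_0(X)=Y$, which is the Bayesian posterior. This happens because the NTK equals the covariance. For wide classical networks the two generally differ [9].

**Theorem 4.3 (Training beyond the critical depth).** *Assume the hypotheses of Theorem 3.2 with $1<\alpha<2$. Let $(F_t,K_t)$ be given by (4.1) with the data $(S,(H_j))$.*

1. *In distribution and uniformly in $t\ge0$, $(f(\Theta_t),\hat K_t)\to(F_t,K_t)$.*
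2. *For every $\delta>0$ there are $\gamma,C>0$ such that, for large $m$ and with probability at least $1-\delta$,*
$$|f(\Theta_t,X)-Y|\le Ce^{-\gamma t},\qquad|\Theta_t-\Theta_0|\le C/\sqrt L\qquad\text{for all }t\ge0 .$$
3. *The trained function is $F_\infty=S+\sum_j(\omega_j-1)H_j$. The weights $\omega_j>0$ are the unique minimizer of $\sum_j(\omega_j-1-\ln\omega_j)$ subject to $F_\infty(X)=Y$.*
4. *For Lebesgue-almost every $Y$, we have $K_\infty\ne K_0$ almost surely.*

The training is thus lazy in the sense that the parameters barely move, and yet the linearized model fails. Each exceptional qubit receives $L$ small changes, which multiply its contribution by a factor of order one.

### 4.3 Some useful lemmas

Bounds based on the size of the light cones cannot be used here, since $N(m)$ may tend to zero. We instead control all derivatives at once with the norm of the Bargmann space [26].

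Let $\epsilon=\epsilon_0/L$, with $\epsilon_0>0$ fixed below. We view a function $G$ of the parameters as the entire function $\delta\mapsto G(\Theta_0+\delta)$, and set

$$\|G\|^2=\sum_\beta\frac{\epsilon^{|\beta|}}{\beta!}\,|\partial^\beta G(\Theta_0)|^2,$$

where $\beta$ runs over multi-indices. This is a Hilbert norm with $|G(\Theta_0)|\le\|G\|$. It is multiplicative on products of functions of disjoint variables. Taylor's formula and the Cauchy–Schwarz inequality give

$$\langle G,e^{a\cdot\delta}\rangle=G(\Theta_0+\epsilon a),\qquad\|e^{a\cdot\delta}\|^2=e^{\epsilon|a|^2},\qquad|G(\Theta_0+\delta)|\le e^{|\delta|^2/2\epsilon}\|G\|. \tag{4.2}$$

The last bound also holds for complex $\delta$.

**Lemma 4.4.** *For small $\epsilon_0$ and large $L$, the bounds (2.3), (3.2) and (3.3) hold with $\|\cdot\|$ in place of $|\cdot|$, for some $\rho<1$. Moreover, $\mathbb E\|B_s^\ell\|^\alpha\le Ce^{(\ell-s)\Lambda}$.*

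*Proof.* If $G=\sum_v\hat G_ve^{iv\cdot\Theta}$, Parseval's identity gives $\mathbb E\|G\|^2=\sum_v|\hat G_v|^2e^{\epsilon|v|^2}$. The modes of $w_s$ have $|v|^2\le2s^2\le2sL$, so $\mathbb E\|w_s\|^2\le C(\mu e^{2\epsilon_0})^s$. Choosing $\mu>1/4$ and $\epsilon_0$ with $(\mu e^{2\epsilon_0})^{\alpha/2}<e^\Lambda$ proves (2.3).

The norm of one cosine is

$$\tilde c=|\cos\theta|\,(\cosh\epsilon+\tan^2\theta\,\sinh\epsilon)^{1/2}.$$

Hence $\mathbb E\tilde c^\alpha\le e^\Lambda(\cosh\epsilon+\kappa\sinh\epsilon)\le e^{\Lambda+C/L}$, which gives the bound on $B_s^\ell$.

Now repeat the proof of Lemma 3.3, tilting by $\tilde c^\alpha$. As $\epsilon\to0$, the tilted law of $\ln\tilde c$ converges weakly to a law with unbounded support. The Kolmogorov–Rogozin inequality therefore applies with a constant independent of large $L$. ∎

**Lemma 4.5 (Stability of the flow).** *Let $F_m,\tilde F_m$ be smooth maps from Hilbert spaces to $\mathbb R^{\mathcal X}$. Suppose that, on every ball, $F_m-\tilde F_m\to0$ in $C^1$ and $\tilde F_m$ is bounded in $C^2$ uniformly in $m$. Train both models from $u=0$.*

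1. *Their functions and NTKs differ by $o(1)$, uniformly on bounded time intervals.*
2. *Suppose that there is $\gamma>0$ with $\liminf_m\inf_{t\le T}\lambda_{\min}(\tilde K_t(X,X))\ge2\gamma$ for every $T$. Then, for large $m$, the flow of $F_m$ has bounded length and its residual is at most $Ce^{-\gamma t}$. After time $T$, its function and NTK move by at most $Ce^{-\gamma T}+o(1)$.*

*Proof.* Let $r_t=F_t(X)-Y$ be the residual. Along a gradient flow,

$$\frac d{dt}\frac{|r_t|^2}2=-|\dot u_t|^2=-r_t^TK_t(X,X)r_t .$$

Hence $|u_t|\le\sqrt t\,|r_0|$. Both flows stay in a fixed ball up to time $T$, and Grönwall's inequality proves part 1.

Let $t^*$ be the first time at which $\lambda_{\min}(K_t(X,X))\le\gamma$ for the flow of $F_m$. Before $t^*$,

$$|r_t|\le e^{-\gamma t}|r_0|,\qquad\frac d{dt}|r_t|\le-\sqrt\gamma\,|\dot u_t| .$$

The path between $T$ and $t^*$ thus has length at most $Ce^{-\gamma T}$. Taking $T=0$ confines it to a fixed ball. There, the function and the NTK are within $o(1)$ of uniformly Lipschitz maps, so they move by at most $Ce^{-\gamma T}+o(1)$ on $[T,t^*]$.

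Choose $T$ with $Ce^{-\gamma T}<\gamma/2$. By part 1, the smallest eigenvalue is at least $2\gamma-o(1)$ on $[0,T]$. Therefore $t^*=\infty$ for large $m$. ∎

### 4.4 Proof of Theorem 4.1

We split each wire into two halves. When one half is approximated, the other supplies the factor $(j+1)^{-1/2}$ in (3.2).

Fix a wire $k$. Let $L'=\lfloor L/2\rfloor$, $z=z_{L'}$ and $B=B_{L'}^L$, and let $\tau_\ell=\tan\theta_\ell$ at initialization. Define $a'$ and $a''$ by rescaling the vectors $(-\tau_\ell)_{\ell\le L'}$ and $(-\tau_\ell)_{\ell>L'}$ to squared length $\kappa L/2$. Both are supported on the angles of wire $k$, so the vectors $e_k=\sqrt\eta\,(a'+a'')$ are orthonormal. Set

$$\hat z=z(\Theta_0)e^{a'\cdot\delta},\qquad\hat B=B(\Theta_0)e^{a''\cdot\delta}.$$

We claim that, uniformly in $k$,

$$\mathbb E\|B-\hat B\|^\alpha=o\big(e^{(L-L')\Lambda}\big),\qquad\mathbb E\|z-\hat z\|^\alpha=o\big(e^{L'\Lambda}\big). \tag{4.3}$$

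For the first bound, let $G=B/B(\Theta_0)=\prod_{\ell>L'}(\cos\delta_\ell-\tau_\ell\sin\delta_\ell)$. Under $\mathbb P_\alpha$, the $\tau_\ell^2$ are i.i.d. with finite mean $\kappa$. Hence, in probability, $L^{-1}\sum_{\ell>L'}\tau_\ell^2\to\kappa/2$ and $L^{-1}\max_\ell\tau_\ell^2\to0$. In particular $a''_\ell=-(1+o(1))\tau_\ell$, with a common factor. By (4.2), the three quantities

$$\|G\|^2=\prod_{\ell>L'}(\cosh\epsilon+\tau_\ell^2\sinh\epsilon),\qquad\langle G,e^{a''\cdot\delta}\rangle=\prod_{\ell>L'}\big(\cos\epsilon a_\ell''-\tau_\ell\sin\epsilon a_\ell''\big),\qquad\|e^{a''\cdot\delta}\|^2$$

all tend in probability to $e^{\epsilon_0\kappa/2}$. Thus $\|G-e^{a''\cdot\delta}\|\to0$ in probability.

The mean $\mathbb E_\alpha\|G\|^2=(\cosh\epsilon+\kappa\sinh\epsilon)^{L-L'}$ has the same limit, so $\|G\|^2$ is uniformly integrable. Therefore $\mathbb E_\alpha\|G-e^{a''\cdot\delta}\|^\alpha\to0$, which is the first bound.

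For the second bound, fix $p$ and write $z=z_pB_p^{L'}+E$. By (2.2), Lemma 4.4 and Minkowski's inequality,

$$\mathbb E\|E\|^\alpha+\mathbb E\|E(\Theta_0)e^{a'\cdot\delta}\|^\alpha\le C\rho^pe^{L'\Lambda}.$$

The rest of $z-\hat z$ equals

$$\big(z_p-z_p(\Theta_0)\big)B_p^{L'}+z_p(\Theta_0)\big(B_p^{L'}-B_p^{L'}(\Theta_0)e^{a'\cdot\delta}\big).$$

The first term has $\alpha$-th moment $o(e^{L'\Lambda})$, because $\|z_p-z_p(\Theta_0)\|\le C_p\sqrt\epsilon$. So does the second, by the argument used for $B$, tilting only the layers $p+1,\dots,L'$. The $p$ other tangents entering $a'$ are almost surely finite and do not affect the limits. Letting $p\to\infty$ proves (4.3).

Now decompose

$$f_k-\hat z\hat B=(f_k-zB)+(z-\hat z)B+\hat z(B-\hat B),$$

and compute $[\,\cdot\,]$ with the norm $\|\cdot\|$. The first term tends to zero by (3.3) with $p=L'$. The second tends to zero by (3.2) with $j=L-L'$ and by (4.3).

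For the third, use $\|\hat z\|\le C\|z\|\le C\sum_{s\le L'}\|w_sB_s^{L'}\|$. Apply (3.2) with $V=w_s(B-\hat B)$ and $j=L'-s$. This gives

$$[\hat z(B-\hat B)]\le o(1)\sum_{s\ge0}(s+1)^{1/4}\rho^{s/2}\longrightarrow0 .$$

The family $f_k-\hat z\hat B$ has the sign symmetry, since the tangent has period $\pi$. By (3.1), the difference in the statement tends to zero in probability in the norm $\|\cdot\|$.

For $\delta=\sqrt\eta\,u$ we have $|\delta|^2/2\epsilon=|u|^2/(2\kappa\epsilon_0)$. By (4.2), the convergence is uniform on the complex ball $|u|\le R+1$. Cauchy's estimate gives the convergence of the differential on $|u|\le R$. ∎

### 4.5 Proof of Theorems 4.2 and 4.3

By Skorokhod's representation theorem [25], we may couple the initializations so that the limits in Theorem 4.1 and in Theorem 3.1 or 3.2 hold almost surely. We apply Lemma 4.5 to $F_m(u)=f(\Theta_0+\sqrt\eta\,u)$ and $\tilde F_m(u)=\sum_kh_k\exp(e_k\cdot u)$. The flow of $\tilde F_m$ stays in the span of the $e_k$, so it is given by (4.1).

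*Gaussian regime.* On $[0,T]$ we have $|\nu_t|\le T|r_0|$, and $\max_k|h_k|\to0$. Hence the NTK in (4.1) tends uniformly to $\Phi(y)\mathcal K$. The function then tends to the solution of

$$\dot F_t=-\Phi(y)\,\mathcal K(\cdot,X)\,(F_t(X)-Y).$$

Part 1 of Lemma 4.5 proves Theorem 4.2 on bounded intervals. If $y>-\infty$, Lemma 2.2 allows us to apply part 2, which extends the convergence to all times.

*Stable regime.* After relabeling, $(h_k)\to(H_j)$ in $\ell^2$. The corresponding exponential models then converge in $C^1$ on balls. Two applications of part 1 of Lemma 4.5 prove statement 1 on bounded intervals.

The limit trajectory $\nu_t$ stays in the open convex set

$$\Omega=\{\nu\in\mathbb R^n:\ 1+H_j(X)\cdot\nu>0\ \text{ for all }j\}.$$

By Lemma 2.2, the symmetric law of $\sigma_jg^{(j)}(X)$ is not supported on a hyperplane. Almost surely, the samples are dense in its support, so no $\nu\ne0$ satisfies $H_j(X)\cdot\nu\ge0$ for all $j$. Hence $\Omega$ is bounded.

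The denominators in (4.1) are then bounded above, and for all $t$

$$K_t(X,X)\succeq C^{-1}\sum_jH_j(X)H_j(X)^T\succ0,$$

with a random constant $C$. Part 2 of Lemma 4.5 now gives statements 1 and 2. It also shows that the limit flow converges in $\ell^2$, so $\nu_t\to\nu_\infty\in\Omega$.

For statement 3, let $\omega_j=(1+H_j(X)\cdot\nu_\infty)^{-1}$ and $\varphi(\omega)=\omega-1-\ln\omega$. Then $\varphi'(\omega_j)=-H_j(X)\cdot\nu_\infty$. Any feasible $\omega'$ of finite cost has $\omega'-1\in\ell^2$, and the constraint gives $\sum_j\varphi'(\omega_j)(\omega_j'-\omega_j)=0$. Strict convexity of $\varphi$ proves the claim.

For statement 4, consider the map $\nu\mapsto F(X)$ defined on $\Omega$ by (4.1). It is real analytic with Jacobian $-K(X,X)\prec0$, so it is injective. It is onto $\mathbb R^n$, because every $Y$ is fitted. Thus $Y\mapsto\nu_\infty$ is an analytic diffeomorphism onto $\Omega$.

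The kernel $K$ is analytic on $\Omega$ and diverges at its boundary, so it is not constant. The set of $Y$ with $K_\infty=K_0$ therefore has measure zero, and Fubini's theorem concludes the proof. ∎

## 5 Conclusions

We have shown that the absence of barren plateaus does not guarantee that a wide quantum neural network is a Gaussian process. For the network of Y rotations and fermionic swaps, the Gaussian regime ends at $m\approx(e/2)^L$. Neither the covariance nor the averaged NTK detects this point. Beyond it, a few qubits dominate the output and the limit is a stable process. As long as $m$ is exponentially larger than $(\pi/e)^L$, the training reweights these qubits according to (1.1) and fits the data exponentially fast.

Our theorems concern one architecture, trained with exact gradients. This network is one-dimensional and classically simulable at logarithmic depth, so we make no claim of quantum advantage. Several questions remain open:

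- How does the network train for $c\ge c_1$? There $\mathbb E_\alpha\tan^2\theta=\infty$, and the law of large numbers behind Theorem 4.1 fails.
- Do brickwork circuits with generic gates, or lattices of higher dimension, have a finite critical depth? We expect the light ray to be replaced by a directed polymer, whose disorder would decide the answer.
- How many measurements are needed for noisy gradient descent to follow (1.1)?
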